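# Compressing $n$-gram Features for Bounded Readouts: A Sharp Tradeoff on Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai et al. (2026) model in-context prediction of Hidden Markov Models (HMMs) as a linear readout fitted on fixed features of the last $n$ observations. With Kronecker features, this scheme reaches excess cross-entropy $\varepsilon$ on every stationary HMM with $M$ states and $N$ symbols in dimension about $N^{(\log M)/\varepsilon}$. We determine how much any other features can save. Fix $N$, require the scores of the readout to be bounded by $M$, and let $M\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\sqrt{\log M})$. For windows of length $n=M^{\alpha+o(1)}$ with $\alpha>0$, the optimal worst-case dimension is

$$
N^{(\kappa(\alpha)+o(1))(\log M)/\varepsilon},\qquad 
\kappa(\alpha)=\begin{cases}1,&\alpha\le 3/2,\\ 4-2\alpha,&3/2\le\alpha\le2,\\ 0,&\alpha\ge2.\end{cases}
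$$

Thus the Kronecker exponent cannot be improved by any computation on a window of length $M^{3/2}$, and it can be improved as soon as $\alpha>3/2$. For unit-norm features of any dimension, the same expression gives the optimal squared norm of the readout. It also gives the optimal number of gradient steps, starting from zero with polynomially bounded step sizes. The lower bounds use no hardness assumption. The features that attain the upper bound for $\alpha>3/2$ are not claimed to be efficiently computable.

## 1 Introduction

Dai et al. [1] give evidence that pre-trained language models predict HMM sequences by a procedure they call *Soft $n$-gram*. The procedure maps the last $n$ observations to a feature vector that does not depend on the HMM, and fits a linear readout on that vector in context. Their Lemma 3.1 expresses the next-token distribution through the Kronecker product of the $n$ one-hot observations. Their Theorem 3.2 shows that a Transformer can run gradient descent on the readout.

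The Kronecker feature is expensive. A window of about $(\log M)/\varepsilon$ symbols gives excess loss $\varepsilon$ on every $M$-state HMM [2], so the dimension is about $N^{(\log M)/\varepsilon}$. Dai et al. point out that an HMM has only $M^2+MN$ parameters, and they consider additive and kernel features as cheaper substitutes. This raises the question of how small the best features can be.

The answer depends on the window, because a feature map can itself learn. Given somewhat more than $M^2$ observations, it can run a universal predictor [3] and leave the readout nothing to do. For the same reason, the usual lower bounds against linear methods do not apply directly: a feature map that sees a few examples of a parity can solve for it. We find the optimal exponent for every polynomial window length, in the regime stated in the abstract.

**Contributions.**

1. We construct HMMs that force dimension $N^{(\kappa(\alpha)-o(1))(\log M)/\varepsilon}$ on every feature map with bounded scores. Up to window $M^{3/2}$, this matches the Kronecker feature (Section 3).
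2. We derive the same lower bound on the number of gradient steps, and on the number of samples for kernel ridge regression, when features have unit norm and hyperparameters are polynomially bounded. For gradient descent on cross-entropy it is tight (Section 3).
3. We construct features that attain the exponent $4-2\alpha$ between windows $M^{3/2}$ and $M^2$, with no mixing or observability assumption (Section 4).

## 2 Linear Readouts on HMMs

We first fix the prediction problem (Section 2.1) and then define the two measures of cost (Section 2.2). Logarithms are natural unless a base is shown.

### 2.1 HMM Background

An HMM $\lambda=(\mu,\mathbf A,\mathbf B)$ has hidden states $X_t$ and observations $O_t$ in an alphabet $\mathcal O$ of size $N\ge2$. Here $\mathbf A$ is the transition matrix and $\mathbf B$ is the emission matrix. We always start from a stationary distribution $\mu=\mu\mathbf A$.

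The *oracle* knows $\lambda$ and the infinite past. Its expected cross-entropy is the entropy rate $h=H(O_1\mid O_{\le0})$. With at most $M$ hidden states,

$$
H(O_{1:t})-th=I(O_{\le0};O_{1:t})\le H(X_0)\le\log M. \tag{1}
$$

Conditional entropies decrease with the window, so (1) gives the bound of Sharan et al. [2]:

$$
H(O_{m+1}\mid O_{1:m})\le h+\frac{\log M}{m+1}. \tag{2}
$$

### 2.2 Features and Readouts

A *feature map* is any function $\phi:\mathcal O^n\to\mathbb R^D$, with no limit on the cost of computing it. A *readout* is a matrix $W\in\mathbb R^{N\times D}$, and the entries of $W\phi$ are its *scores*. A link $\sigma$ turns scores into probabilities. We allow either of the links used in [1]: the softmax, or Euclidean projection onto the simplex. The second includes readouts for which $W\phi$ is already a probability vector. The excess loss is

$$
\operatorname{Risk}_\lambda(\phi,W)=\mathbb E\left[-\log\sigma\big(W\phi(O_{1:n})\big)_{O_{n+1}}\right]-h .
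$$

The map $\phi$ is chosen before the HMM. The readout may depend on the HMM in any way, but one matrix must serve for all windows.

**Dimension.** Let $D^*(M,n,\varepsilon)$ be the least dimension of a feature map with the following property: every HMM with at most $M$ states has a readout of risk at most $\varepsilon$ whose scores lie in $[-M,M]$ on all windows.

**Norm.** Call $\phi$ *normalized* if $\|\phi\|_2\le1$ on all windows. Let $\Lambda^*(M,n,\varepsilon)$ be the infimum of those $\Lambda$ for which some normalized map, of any dimension, has the following property: every HMM with at most $M$ states has a readout of risk at most $\varepsilon$ with $\|W\|_F\le\Lambda$. Since $\mathcal O^n$ is finite, this covers every kernel whose diagonal is at most one.

## 3 Kronecker Features Have the Optimal Exponent up to Window $M^{3/2}$

### 3.1 The Tradeoff

Let $\kappa(\alpha)=\min\{1,\max\{0,4-2\alpha\}\}$.

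**Theorem 3.1.** *Fix $N\ge2$, $\alpha>0$ and either link. Let $M\to\infty$ with $n=M^{\alpha+o(1)}$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\sqrt{\log M})$. Then*

$$
\log_N D^*=\big(\kappa(\alpha)+o(1)\big)\frac{\log M}{\varepsilon},\qquad
\log_N (\Lambda^*)^2=\big(\kappa(\alpha)+o(1)\big)\frac{\log M}{\varepsilon}.
$$

The proof is in Appendix D. It combines two finite bounds, Theorems 3.3 and 4.1 below. The accuracy $\varepsilon$ may tend to zero arbitrarily slowly. The score bound $M$ can be raised to $\exp(o(\varepsilon^{-1}\log M))$, and the transition matrices can be required to be strictly positive (Remark D.1).

A short training run cannot produce a readout of large norm, so the theorem also limits learning.

**Corollary 3.2.** *Work in the setting of Theorem 3.1, and fix $c,\eta>0$.*

*(a) Let $M$ be large and $1\le T\le N^{(\kappa(\alpha)-\eta)(\log M)/\varepsilon}$. For every normalized feature map there is an HMM with at most $M$ states on which each of the following returns a readout of risk greater than $\varepsilon$, whatever the training data:*

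- *$T$ steps of gradient descent from zero on the mean softmax cross-entropy, with step sizes at most $M^c$;*
- *$T$ steps of gradient descent from zero on the mean of $\frac12\|W\phi-e_y\|^2$, with step sizes at most $1$;*
- *ridge regression on $T$ examples, with penalty at least $M^{-c}$.*

*Here $e_y$ is the one-hot label. Batches are arbitrary, and iterates may be averaged.*

*(b) For the softmax link, there is a normalized feature map on which averaged stochastic gradient descent reaches expected risk at most $\varepsilon$ on every HMM with at most $M$ states. It uses $N^{(\kappa(\alpha)+o(1))(\log M)/\varepsilon}$ independent labelled windows, one per step, and a step size at most $1$.*

For $\alpha<2$ these counts are superpolynomial in $M$. An unrestricted predictor needs only $M^{2+o(1)}$ observations [3]. In particular, the $O(\log n)$ gradient steps in [1, Theorem 3.2] do not suffice for worst-case accuracy in this range, for any normalized features and polynomially bounded step size.

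### 3.2 Construction of the Hard HMMs

Identify $\mathcal O$ with $\mathbb Z_N$. Fix positive integers $L,r$ and $k\le\rho$, and put

$$
G=\mathbb Z_N^k,\qquad K=N^k,\qquad R=N^\rho,\qquad P=L+2k+2r\rho .
$$

An HMM in our family is specified by the following objects, all drawn uniformly and independently.

- Tables $f_i,g_i:\mathbb Z_N\to G$ for $i\le L$. They define two hashes of a word $x\in\mathbb Z_N^L$, namely $f(x)=\sum_i f_i(x[i])$ and $g(x)=\sum_i g_i(x[i])$.
- A permutation $\pi_{i,t}$ of $G$ for every round $i\le r$ and every *address* $t=(a,b)\in\mathbb Z_N^\rho\times\mathbb Z_N^\rho$.

A *key* $\tau=(c,t_1,\dots,t_r)$ consists of an element $c\in G$ and $r$ addresses. It selects the permutation

$$
\Pi_\tau(p)=\pi_{r,t_r}\circ\cdots\circ\pi_{1,t_1}(p+c).
$$

The output is a sequence of blocks $(x_j,y_j,\tau_j)$, each of length $P$, with a uniformly random shift of the time origin. The words $x_j$ and keys $\tau_j$ are independent and uniform. The *labels* are

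$$
y_{j+1}=z_j+g(x_{j+1}),\qquad z_j=\Pi_{\tau_j}\big(f(x_j)\big). \tag{3}
$$

**Theorem 3.3.** *Every process in this family is a stationary HMM with at most $NPKR$ states. Let*

$$
\beta\ge\frac{12n}{KR^2},\qquad \delta=n\big(\beta^r+rK\,2^{-\beta R^2/2}\big).
$$

*For either link, every normalized $\phi$ on $\mathcal O^n$ and every $\Lambda>0$,*

$$
\mathbb E_\lambda\inf_{\|W\|_F\le\Lambda}\operatorname{Risk}_\lambda(\phi,W)\ \ge\ \frac kP\Big((1-\delta)\log N-\Lambda K^5N^{-L}\Big).
$$

The proof is in Appendix B. Three properties of the construction explain the curve $\kappa$.

**Dense transitions hide the hashes.** A single hidden transition can draw all of $b$, apply $\pi_{i,(a,b)}$ and forget $a$. About $KR$ states therefore support $KR^2$ permutation entries. A window much shorter than $KR^2$ is nearly independent of $f$ and $g$, although these have short descriptions.

**Overlapping labels double the exponent.** Each label depends on two consecutive words. The oracle gains $\log K$ nats once per block, so $L\approx(\log K)/\varepsilon$. The readout must nevertheless represent a function on $N^{2L}$ inputs.

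**Two state constraints meet at $\alpha=3/2$.** Computing both hashes takes $K^2$ states, which requires $K\le M^{1/2}$. Hiding them with $R\approx M/K$ requires $n\ll M^2/K$, or $K\ll M^{2-\alpha}$. The largest feasible $K$ gives $2L\approx\kappa(\alpha)(\log M)/\varepsilon$.

## 4 Longer Windows Can Replace Part of the Table

Our next result shows that no other family of HMMs forces a larger exponent.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $2\le N\le M$, $1\le R\le M$ and $1\le w\le\ell\le\min\{M,n\}$ be integers. There is a feature map on $\mathcal O^n$ of dimension at most*

$$
n\,N^{\ell+w}(N\ell+1)^{Nw}
$$

*such that, for either link, every HMM with at most $M$ states has a readout with scores in $[-M,M]$ and*

$$
\operatorname{Risk}_\lambda\le\frac{2\log(M/R)}{\ell}+C\left(\frac{\log(2\ell)}{w}+\frac{M(R+N)\log M}{n}\right).
$$

The proof is in Appendix C. Taking $R$ slightly below $n/M$ replaces the numerator $\log M$ in (2) by about $2\log(M^2/n)$. This is an improvement when $\alpha>3/2$.

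**Unlikely transitions are cheap places to restart.** Call a transition *light* if its probability is at most $1/R$. Replacing it by a jump to a uniform state loses at most $\log(M/R)$ nats. We cut the hidden path at no more than two light transitions in every $\ell$ steps, so that each piece is either short or free of light transitions.

**The readout and the feature map handle different pieces.** A table on about $\ell$ symbols predicts the short pieces. The long pieces use fewer than $R$ transitions out of each state. They depend on about $MR$ parameters, few enough to be learned within the window.

**The cuts need not be observed.** We aggregate experts that may abstain, one for each sparse model and each pattern of cuts. The aggregate does well on the long pieces, however badly it does elsewhere. Its last $w$ forecasts, rounded, become additional indices of the table.

## 5 Related Works

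**Prediction of HMMs.** The closest work is Sharan et al. [2]. They prove (2) and show that a window of order $(\log M)/\varepsilon$ is necessary. Assuming that certain constraint satisfaction problems are hard to refute, they show that efficient learners need $N^{\Omega((\log M)/\varepsilon)}$ samples on large alphabets. For small alphabets they give a reduction from noisy parity. Han, Jiang and Wu [3] obtain risk $O((M^2+MN)\log n/n)$ without computational restrictions, together with further conditional lower bounds. These hardness results cover all efficient algorithms. Ours covers linear readouts on arbitrary features, holds unconditionally and identifies the constant in the exponent. Hao et al. [4] construct Transformers that regress on linear window features, under observability and linearity assumptions. Park and Tu [5] extend short-window guarantees to continuous state spaces.

**Limits of linear methods.** The quantities $D^*$ and $\Lambda^*$ are sequential analogues of dimension and margin complexity [6, 7, 8]. The orthogonality calculation in Appendix B and the use of John's theorem are standard in that literature. Embedding parities in HMMs goes back to Mossel and Roch [9]. These tools already yield exponential lower bounds for windows too short to contain an earlier labelled example. Our contribution concerns windows that contain polynomially many examples.

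**Other sources of technique.** Sharan et al. [10] showed that dense random transitions can obstruct parameter learning. Our analysis of the permutation cascade follows the query-by-query method used for iterated ciphers [11, 12]. The upper bound uses the specialist algorithm of Freund et al. [13]. Indexing specialists by their schedules is an idea of Koolen, Adamskiy and Warmuth [14], who used it to explain the algorithm of Bousquet and Warmuth [15].

## 6 Limitations and Conclusions

**Representation.** For bounded readouts, the $M^2+MN$ parameters of an HMM do not lead to a feature map of polynomial dimension at any window exponent $\alpha<2$. Up to $\alpha=3/2$, the Kronecker feature already has the best exponent.

**Learning.** On normalized features with polynomially bounded step sizes, gradient descent is governed by the same exponent.

These statements are worst-case and asymptotic, with a fixed alphabet and slowly decreasing $\varepsilon$. They do not contradict the experiments of [1], which use few states and transition matrices with real nonnegative spectrum. The lower bounds evaluate a fitted readout on fresh data and are not lower bounds for general Transformers. We do not know whether the dimension exponent is unchanged when scores are unbounded, or whether efficiently computable features can attain $4-2\alpha$.

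# Appendices

**Table of Contents**

- Appendix A: Basic Facts about Readouts
- Appendix B: Analysis of the Hard HMMs
- Appendix C: Construction of the Smaller Features
- Appendix D: The Exponent and Gradient Descent

## A Basic Facts about Readouts

**Lemma A.1 (Gain over chance).** *Let $s\in\mathbb R^N$ have mean $\bar s$. For every symbol $y$,*

$$
\log\big(N\sigma(s)_y\big)\le c_\sigma(s_y-\bar s),
$$

*where $c_\sigma=1$ for the softmax and $c_\sigma=N$ for the projection.*

*Proof.* For the softmax, Jensen's inequality gives $\log(\frac1N\sum_oe^{s_o})\ge\bar s$.

The projection has the form $\sigma(s)_o=\max\{s_o-\theta,0\}$. Thus $1\ge\sum_o(s_o-\theta)$, which gives $\theta\ge\bar s-1/N$. If $\sigma(s)_y=0$, there is nothing to prove. Otherwise,
$$\log(N\sigma(s)_y)\le N(s_y-\theta)-1\le N(s_y-\bar s).\qquad\square$$

**Lemma A.2 (Dimension controls norm).** $\Lambda^*\le M\sqrt{ND^*}$.

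*Proof.* Let $\mathcal V$ be the space of functions on $\mathcal O^n$ spanned by the $D$ coordinates of a feature map. By John's theorem, $\mathcal V$ has an inner-product norm satisfying $\|v\|_\infty\le|v|\le\sqrt D\,\|v\|_\infty$. Evaluation at a window is then an inner product with a vector of norm at most one. Use these vectors as new features. Each of the $N$ score functions of a readout with scores in $[-M,M]$ has norm at most $M\sqrt D$. Together they form a readout with the same predictions and Frobenius norm at most $M\sqrt{ND}$. $\square$

**Rounding.** Fix a positive integer $\ell$. For a nonnegative vector $p$ of length $d$ and sum at most one, let $\operatorname{rd}(p)$ be the probability vector proportional to $(\lfloor d\ell p_i\rfloor+1)_{i\le d}$. These integers sum to at most $d(\ell+1)$, so

$$
\operatorname{rd}(p)_i\ge\max\left\{e^{-1/\ell}p_i,\ \frac1{d(\ell+1)}\right\}. \tag{4}
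$$

The map $\operatorname{rd}$ takes at most $(d\ell+1)^d$ values.

**Lemma A.3 (Tables).** *Let $N,\ell\le M$. Suppose the features include the one-hot encoding of a statistic $V$ of the window. For either link, some readout with scores in $[-M,M]$ has risk at most $H(O_{n+1}\mid V)-h+1/\ell$.*

*Proof.* Round the conditional distribution of $O_{n+1}$ given each value of $V$. Use this vector as the corresponding column of $W$ for the projection, and its logarithm for the softmax. Set all other columns to zero. By (4), rounding costs at most $1/\ell$, and the scores have magnitude at most $\log(N(\ell+1))\le M$. $\square$

## B Analysis of the Hard HMMs

### B.1 Counting States

**Lemma B.1.** *Each process in Section 3.2 is a stationary HMM with at most $NPKR$ states. Its entropy rate is at most $(1-k/P)\log N$.*

*Proof.* The hidden state consists of the position in the block, the current symbol and a memory. It emits the current symbol deterministically. The memory evolves as follows.

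1. While $x_j$ is drawn, the memory holds two elements of $G$. The first starts at zero and accumulates $f(x_j)$. The second starts at $z_{j-1}$ and accumulates $g(x_j)$.
2. The second element now equals $y_j$. Its coordinates are emitted, and it is discarded.
3. The coordinates of $c$ are drawn, emitted and added to the remaining element $p$.
4. In round $i$, the word $a$ is drawn, emitted and stored symbol by symbol. The next transition draws all of $b$, replaces the memory $(p,a)$ by $(\pi_{i,(a,b)}(p),b)$ and produces the first symbol of $b$. The rest of $b$ is then emitted from memory, after which $b$ is discarded.

After round $r$ we have $p=z_j$, as the next block requires. At each position the memory has at most $\max\{K^2,KR\}=KR$ values. Every transition uses only the current state and fresh randomness. The random time shift makes the chain stationary.

Given $\lambda$, a stretch of $t$ observations is determined by the shift and by the words and keys of $t/P+O(1)$ blocks. Each block has $P-k$ such symbols, which gives the entropy bound. $\square$

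### B.2 The Permutations Hide Their Inputs

**Lemma B.2 (Masking).** *For $j\le n$, let $p_j\in G$ and the address vectors $\mathbf t_j=(t_{j,1},\dots,t_{j,r})$ be uniform, mutually independent and independent of the random permutations. Put*
$$z_j=\pi_{r,t_{j,r}}\circ\cdots\circ\pi_{1,t_{j,1}}(p_j).$$
*Then $(p_j,\mathbf t_j,z_j)_{j\le n}$ is within total variation distance $\delta$ of uniform, with $\delta$ as in Theorem 3.3.*

*Proof.* Let $\mathcal F_j$ record the inputs, addresses, intermediate values and outputs of the first $j-1$ evaluations. Coupling one triple at a time, and then using convexity to condition on the intermediate values, bounds the distance by

$$
\sum_{j=1}^n\mathbb E\,\operatorname{TV}\big(\operatorname{Law}(z_j\mid\mathcal F_j,p_j,\mathbf t_j),\ \operatorname{Unif}(G)\big). \tag{5}
$$

Condition on $\mathcal F_j$. The permutations remain independent, and each is uniform among those that agree with the record. Let $I_{i,t}\subseteq G$ be the set of recorded inputs of $\pi_{i,t}$, and let $T_{i,t}$ be the conditional mean of its permutation matrix. This matrix is doubly stochastic. Its columns outside $I_{i,t}$ all equal one probability vector $\nu$. If there are no such columns, choose any probability vector $\nu$.

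For a vector $d$ with sum zero, we have $T_{i,t}d=\sum_{p\in I_{i,t}}d(p)(T_{i,t}e_p-\nu)$. Hence

$$
\|T_{i,t}d\|_1\le2\sum_{p\in I_{i,t}}|d(p)|. \tag{6}
$$

Call the record *good* if, for every $i$ and $p$, at most $\beta R^2/2$ recorded evaluations enter round $i$ with value $p$. For a good record, each $p$ belongs to $I_{i,t}$ for at most a $\beta/2$ fraction of the $R^2$ addresses $t$. Averaging (6) over $t$ gives $\mathbb E_t\|T_{i,t}d\|_1\le\beta\|d\|_1$.

The difference between the two laws in (5) is

$$
T_{r,t_{j,r}}\cdots T_{1,t_{j,1}}\big(e_{p_j}-\mathbf 1/K\big).
$$

The $r$ addresses are independent, and each matrix preserves sum zero. Given a good record, the expected total variation distance is therefore at most $\beta^r$.

For fixed permutations and addresses, the values entering any given round are independent and uniform. Each count in the definition of a good record is thus binomial, with mean at most $n/K\le\beta R^2/12$. By the Chernoff bound, it exceeds $x=\beta R^2/2$ with probability at most $(e/6)^x\le2^{-x}$. A union bound over the $rK$ counts, followed by summation in (5), proves the lemma. $\square$

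### B.3 Proof of Theorem 3.3

Condition on the position of the next symbol within its block. If this symbol belongs to a word or a key, it is uniform and independent of the past, even given $\lambda$. The expected loss is then at least $\log N$.

It remains to treat coordinate $i\le k$ of a label. Number the blocks so that the next symbol is $Y=y_{n+2}[i]$. The window lies within blocks $2,\dots,n+2$. It is a fixed function of

$$
\Xi=(x_{1:n},\,y_{2:n},\,\tau_{1:n+1}),\qquad u=x_{n+1},\qquad v=x_{n+2},\qquad 
\big(y_{n+1},\,y_{n+2}[1:i-1]\big).
$$

The pair $(u,v)$ is uniform and independent of $(\lambda,\Xi)$. The last item has at most $K^2$ possible values $\omega=(\omega',\omega'')$. For each of them, let $\phi_\omega(u,v)$ be the feature vector of the window assembled from $\Xi,u,v,\omega$, whether or not that window can occur. The function $\phi_\omega$ is determined by $\Xi$ and has norm at most one everywhere.

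**Step 1: Bound the gain without reference to the permutations.** Let $\chi=(\chi_1,\chi_2,\chi_3)$ range over triples of characters of $G$ with $\chi_2$ and $\chi_3$ nontrivial. Define

$$
F_\chi(u,v)=\chi_1(g(u))\,\chi_2(f(u))\,\chi_3(g(v)),\qquad
S_\omega=\Big(\sum_\chi\big\|\mathbb E_{u,v}[F_\chi\phi_\omega]\big\|^2\Big)^{1/2},
$$

$$
\Gamma=\min\Big\{\log N,\ N^{3/2}\Lambda\sum_\omega S_\omega\Big\}.
$$

The quantity $\Gamma\in[0,\log N]$ depends only on $(f,g,\Xi)$. We claim that for every $(\lambda,\Xi)$ and every $W$ with $\|W\|_F\le\Lambda$,

$$
\mathbb E_{u,v}\log\big(N\sigma(W\phi)_Y\big)\le\Gamma. \tag{7}
$$

The bound $\log N$ is immediate. For the other bound, note that $(\lambda,\Xi)$ fixes $z_n$ and $\Pi=\Pi_{\tau_{n+1}}$. By (3),
$$y_{n+1}=z_n+g(u),\qquad y_{n+2}=\Pi(f(u))+g(v).$$
For each $\omega$ and each symbol $o$, put

$$
\zeta_{\omega,o}(y)=\mathbf 1\{y[1:i-1]=\omega''\}\Big(\mathbf 1\{y[i]=o\}-\frac1N\Big),
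$$

$$
\Psi_{\omega,o}(\xi_1,\xi_2,\xi_3)=\mathbf 1\{z_n+\xi_1=\omega'\}\ \zeta_{\omega,o}\big(\Pi(\xi_2)+\xi_3\big).
$$

Write $W_o$ for row $o$ of $W$. By Lemma A.1, the left side of (7) is at most

$$
c_\sigma\sum_{\omega,o}\Big\langle W_o,\ \mathbb E_{u,v}\big[\Psi_{\omega,o}(g(u),f(u),g(v))\,\phi_\omega(u,v)\big]\Big\rangle. \tag{8}
$$

The function $\zeta_{\omega,o}$ sums to zero over $G$, and $\Pi$ is a bijection. So $\Psi_{\omega,o}$ averages to zero in $\xi_2$ alone, and also in $\xi_3$ alone. Its Fourier expansion on $G^3$ therefore uses only the triples $\chi$ above. Since $|\Psi_{\omega,o}|\le1$, the squared moduli of its coefficients sum to at most one.

By Cauchy–Schwarz, the expectation in (8) has norm at most $S_\omega$. Now $c_\sigma\le N$ and $\sum_o\|W_o\|\le\sqrt N\Lambda$ give (7).

**Step 2: The past is nearly independent of the hashes.** Write $\tau_j=(c_j,\mathbf t_j)$ and $p_j=f(x_j)+c_j$. Because the $c_j$ are uniform, the tuple $(p_j,\mathbf t_j,z_j)_{j\le n}$ has the law in Lemma B.2. It is also independent of $(f,g,x_{1:n},\tau_{n+1})$. These two tuples determine $\Xi$ through

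$$
c_j=p_j-f(x_j),\qquad y_{j+1}=z_j+g(x_{j+1}).
$$

If the first tuple is replaced by a uniform one, then $\Xi$ becomes uniform for every value of $(f,g)$. Hence the law of $(f,g,\Xi)$ is within distance $\delta$ of a law $\mathbb P_0$ under which the tables are uniform and independent of $\Xi$. It follows that

$$
\mathbb E\,\Gamma\le\mathbb E_0\Gamma+\delta\log N. \tag{9}
$$

**Step 3: Orthogonality.** For $(u,v)\ne(u',v')$ we have

$$
\mathbb E_{f,g}\big[F_\chi(u,v)\overline{F_\chi(u',v')}\big]=0 .
$$

Indeed, if $u\ne u'$, then $f(u)-f(u')$ is uniform and independent of $g$, and $\chi_2$ is nontrivial. If $u=u'$, the product equals $\chi_3(g(v)-g(v'))$, which also has mean zero.

Expanding the squared norms gives $\mathbb E_0S_\omega^2\le K^3N^{-2L}$. Since $N\le K$,

$$
\mathbb E_0\Gamma\le N^{3/2}\Lambda\cdot K^2\cdot K^{3/2}N^{-L}\le\Lambda K^5N^{-L}. \tag{10}
$$

**Step 4: Average over positions.** Write $\Gamma_i$ for the quantity $\Gamma$ at label coordinate $i$. By (7), for every $\lambda$ and every $W$ of norm at most $\Lambda$, the expected loss is at least

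$$
\log N-\frac1P\sum_{i=1}^k\mathbb E[\Gamma_i\mid\lambda].
$$

This bound does not depend on $W$. Subtract $h\le(1-k/P)\log N$, average over $\lambda$, and apply (9) and (10). $\square$

## C Construction of the Smaller Features

We prove Theorem 4.1. Add unreachable states so that there are exactly $M$, and put

$$
\Delta=\log(M/R),\qquad J=2\lceil n/\ell\rceil .
$$

### C.1 A Small Family of Sparse Models

Each row of $\mathbf A$ has fewer than $R$ entries above $1/R$. Choose $R$ columns that include them, apply $\operatorname{rd}$ to these $R$ entries, and set the other entries to zero. Doing this for every row gives a transition matrix $\tilde{\mathbf A}$. Rounding every row of $\mathbf B$ gives a strictly positive emission matrix $\tilde{\mathbf B}$.

Let $\mathcal M$ be the set of all pairs $(\tilde{\mathbf A},\tilde{\mathbf B})$ that can arise from any HMM. Since $R,N,\ell\le M$,

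$$
\log|\mathcal M|\le M\log\big(M^R(R\ell+1)^R(N\ell+1)^N\big)\le4M(R+N)\log M. \tag{11}
$$

Write $p$ and $\tilde p$ for word probabilities under $(\mathbf A,\mathbf B)$ and $(\tilde{\mathbf A},\tilde{\mathbf B})$. In both cases the initial state is *uniform*.

### C.2 Cutting the Hidden Path

Call a time $t\in\{2,\dots,n\}$ *light* if $\mathbf A_{X_{t-1},X_t}\le1/R$. Also call $n+1$ light. Start with $t_1=1$. Given $t_i\le n$, let $t_{i+1}$ be the last light time in $(t_i,t_i+\ell]$. If there is none, let $t_{i+1}$ be the first light time after $t_i$.

The *cuts* $S=\{t_i:t_i\le n\}$ divide $\{1,\dots,n\}$ into segments $[t_i,t_{i+1})$. A segment is *short* if its length is at most $\ell$, and *long* otherwise. The rule has two consequences:

- No transition inside a long segment is light.
- We have $t_{i+2}>t_i+\ell$, so any $\ell$ consecutive times contain at most two cuts.

Call a subset of $\{1,\dots,n\}$ a *schedule* if it contains $1$ and has at most two elements in any $\ell$ consecutive times. A schedule has at most $J$ elements, and there are at most $(\ell+1)^J$ schedules.

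**Lemma C.1 (Cost of restarting).**

$$
\mathbb E\Big[-\sum_{I\text{ short}}\log p(O_I)-\sum_{I\text{ long}}\log\tilde p(O_I)\Big]
\le nh+2\log M+J\Delta+J\log(\ell+1)+\frac{2n}\ell .
$$

*Proof.* Fix a word $o$ of length $n$ and a schedule $s$. Write $\mathbb P(O_{1:n}=o,S=s)$ as a sum over hidden paths with cuts $s$. Bound the initial probability by $1$ and each transition at a later cut by $1/R$. Inside long segments, (4) bounds each transition and emission probability by $e^{1/\ell}$ times its rounded value.

Now drop all constraints on the path. The sum factors over segments, and inserting a uniform initial distribution in each segment costs a factor $M$. Since $R^{-(|s|-1)}M^{|s|}\le Me^{J\Delta}$,

$$
\mathbb P(O_{1:n}=o,S=s)\le Me^{J\Delta+2n/\ell}\prod_{I\text{ short}}p(o_I)\prod_{I\text{ long}}\tilde p(o_I).
$$

Take negative logarithms and expectations. Finally, (1) gives $H(O_{1:n},S)\le nh+\log M+J\log(\ell+1)$. $\square$

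### C.3 One Forecaster for All Long Segments

**Lemma C.2.** *There are probability vectors $Z_t=Z_t(o_{1:t-1})$, defined without reference to the HMM, each taking at most $(N\ell+1)^N$ values, with the following property. For every word $o_{1:n}$, every schedule and every model in $\mathcal M$,*

$$
-\sum_{I\text{ long}}\sum_{t\in I}\log Z_t(o_t)\le-\sum_{I\text{ long}}\log\tilde p(o_I)+\log|\mathcal M|+J\log(\ell+1)+\frac n\ell .
$$

*Proof.* We use the algorithm of [13]. Create one specialist $e$ for each pair of a model and a schedule. It is awake exactly during the long segments of its schedule. At time $t$ in a long segment starting at $a$, it predicts $e_t=\tilde p(\cdot\mid o_{a:t-1})$, a strictly positive vector.

Give every specialist initial weight one. Let $Q_t$ be the weighted mean of the predictions of the awake specialists, or the uniform distribution if none is awake. After seeing $o_t$, multiply each awake weight by $e_t(o_t)/Q_t(o_t)$.

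This update preserves the total weight. So for each specialist,

$$
\prod_{t:\ e\text{ awake}}\frac{e_t(o_t)}{Q_t(o_t)}\le|\mathcal M|(\ell+1)^J .
$$

Set $Z_t=\operatorname{rd}(Q_t)$ and apply (4). $\square$

### C.4 Removing Knowledge of the Cuts

Define a *hint* $C_t$ as follows. If $t$ lies in a short segment starting at $t_i$, then $C_t=t-t_i\in\{0,\dots,\ell-1\}$. Otherwise $C_t=\mathsf{long}$.

Consider the predictor $\hat q_t$ that uses $p(\cdot\mid O_{t-C_t:t-1})$ in short segments and $Z_t$ in long ones. Lemma C.2 holds for all schedules at once, so it applies to the random schedule $S$. Together with Lemma C.1, it gives

$$
\sum_{t=1}^n\mathbb E[-\log\hat q_t(O_t)]\le nh+2\log M+J\Delta+2J\log(\ell+1)+\frac{3n}\ell+\log|\mathcal M|. \tag{12}
$$

Divide $\{1,\dots,n\}$ into fixed *runs* of $w$ consecutive times, the last possibly shorter. For $t$ in the run starting at $a$, let

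$$
V_t=\big(O_{a-\ell:t-1},\ Z_a,\dots,Z_t\big),
$$

omitting indices below $1$. This is a function of $O_{1:t-1}$ that does not depend on the HMM. It takes at most $N^{\ell+w}(N\ell+1)^{Nw}$ values.

Let $\mathbf C$ be the list of hints in one run. It is determined by the first hint and by the positions and segment types of at most two cuts. Hence $H(\mathbf C)\le3\log(2\ell+1)$.

For the given HMM, $\hat q_t$ is a function of $(V_t,\mathbf C)$. Therefore

$$
H(O_t\mid V_t)\le\mathbb E[-\log\hat q_t(O_t)]+I(O_t;\mathbf C\mid V_t).
$$

Within a run, $V_{t+1}$ determines $(V_t,O_t)$. Summing over the run and telescoping gives

$$
\sum_tI(O_t;\mathbf C\mid V_t)=\sum_t\big[H(\mathbf C\mid V_t)-H(\mathbf C\mid V_t,O_t)\big]\le H(\mathbf C).
$$

There are at most $2n/w$ runs, and $J/n\le2/\ell+2/n\le 4/\ell$. Combining these facts with (11) and (12), we obtain

$$
\frac1n\sum_{t=1}^nH(O_t\mid V_t)-h\le\frac{2\Delta}\ell+O\left(\frac{\log(2\ell)}w+\frac{M(R+N)\log M}n\right), \tag{13}
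$$

with an absolute implied constant.

Finally, define the feature map. For each $t\le n$, apply the function $V_t$ to the *last* $t-1$ symbols of the window and encode the result as a one-hot vector. Concatenate these $n$ vectors. The dimension is as claimed.

For each HMM, some $t$ does at least as well as the average in (13). By stationarity and Lemma A.3, a readout on that block of features has risk at most the right side of (13) plus $1/\ell$. This proves Theorem 4.1. $\square$

## D The Exponent and Gradient Descent

### D.1 Proof of Theorem 3.1

Since $\varepsilon\to0$, we have $\log M=o(\varepsilon^{-1}\log M)$. By Lemma A.2, it suffices to prove the upper bound for $D^*$ and the lower bound for $\Lambda^*$. Note also that $1/\varepsilon=M^{o(1)}$.

**Upper bound for $\alpha\le3/2$.** Use the Kronecker feature of the last $\ell=\lceil(1+\log M)/\varepsilon\rceil$ symbols. For large $M$ we have $\ell\le\min\{M,n\}$. By (2) and Lemma A.3, $D^*\le N^\ell$.

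**Upper bound for $\alpha>3/2$.** Let $\alpha'=\min\{\alpha,2\}$ and fix $0<\eta<1/2$. Apply Theorem 4.1 with

$$
R=\lceil M^{\alpha'-1-\eta}\rceil,\qquad
\ell=\left\lceil\frac{2(2-\alpha'+2\eta)\log M}{\varepsilon}\right\rceil,\qquad
w=\left\lceil\frac{\sqrt{\log M}}\varepsilon\right\rceil .
$$

The first term of the risk bound is at most $\varepsilon(2-\alpha'+\eta)/(2-\alpha'+2\eta)$. Since $\log(2\ell)=o(\sqrt{\log M})$, the second term is $o(\varepsilon)$. The third is at most $M^{-\eta+o(1)}=o(\varepsilon)$. So the risk is at most $\varepsilon$ for large $M$, and

$$
\log_ND^*\le\ell+w+\log_Nn+Nw\log_N(N\ell+1)=\big(\kappa(\alpha)+4\eta+o(1)\big)\frac{\log M}\varepsilon .
$$

Let $\eta\to0$.

**Lower bound for $\alpha<2$.** Put $\gamma=\kappa(\alpha)/2=\min\{1/2,2-\alpha\}$ and fix $0<\eta<\gamma/3$. In Theorem 3.3, take

$$
k=\lfloor(\gamma-3\eta)\log_NM\rfloor,\quad
\rho=\lfloor(1-\gamma+2\eta)\log_NM\rfloor,\quad
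r=\lceil6/\eta\rceil,\quad \beta=M^{-\eta/2}.
$$

Choose $L$ so that $P=\lfloor(1-\eta)(\log K)/\varepsilon\rfloor$. Then $L=P-O(\log M)=(1-o(1))P$. For large $M$, the following hold.

- We have $k\le\rho$, and the number of states is at most $NPKR=M^{1-\eta+o(1)}\le M$.
- We have $KR^2=M^{2-\gamma+\eta+o(1)}$ and $2-\gamma\ge\alpha$, so $\beta\ge12n/(KR^2)$.
- We have $n\le M^2$, $\beta^r\le M^{-3}$ and $\beta R^2\ge M$, so $\delta=o(1)$.

Take $\Lambda=N^L/M^3$. Since $K\le\sqrt M$, we get $\Lambda K^5N^{-L}=o(1)$. For every normalized feature map, Theorem 3.3 now gives an HMM on which all readouts of norm at most $\Lambda$ have risk at least

$$
(1-o(1))\frac{\log K}P\ge\frac{(1-o(1))\,\varepsilon}{1-\eta}>\varepsilon .
$$

Consequently,

$$
\log_N(\Lambda^*)^2\ge2L-O(\log M)=\big(2(1-\eta)(\gamma-3\eta)-o(1)\big)\frac{\log M}\varepsilon .
$$

Let $\eta\to0$.

**Lower bound for $\alpha\ge2$.** Apply Lemma A.1 to an HMM that always emits the same symbol. This gives $\Lambda^*\ge(\log N-\varepsilon)/N$, which suffices because $\kappa(\alpha)=0$. $\square$

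**Remark D.1.** The score bound enters the lower bound only as a factor in Lemma A.2. Raising it to $\exp(o(\varepsilon^{-1}\log M))$ therefore leaves the exponent unchanged.

The hard chains are periodic, but this is inessential. Restrict a chain to the support of $\mu$ and replace $\mathbf A$ by $(1-\theta)\mathbf A+\theta\mathbf 1\mu$. For $0<\theta<1$ this matrix is strictly positive and preserves $\mu$. Word probabilities are continuous in $\theta$, so $h=\inf_tH(O_{1:t})/t$ is upper semicontinuous. The risk is thus jointly lower semicontinuous in $(\theta,W)$. If its minimum over the compact ball $\|W\|_F\le\Lambda$ exceeds $\varepsilon$ at $\theta=0$, it also does so for small $\theta>0$.

### D.2 Proof of Corollary 3.2

**(a)** It suffices to show that each method returns a readout with $\|W\|_F^2\le TM^{O(1)}$. By Theorem 3.1, this is less than $(\Lambda^*)^2$ for large $M$.

A batch loss $\mathcal L$ is convex, so $\langle\nabla\mathcal L(W),W\rangle\ge\mathcal L(W)-\mathcal L(0)$. A step of size $a$ therefore increases $\|W\|_F^2$ by at most

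$$
2a\big(\mathcal L(0)-\mathcal L(W)\big)+a^2\|\nabla\mathcal L(W)\|_F^2 .
$$

For cross-entropy, $\mathcal L(0)=\log N$, $\mathcal L\ge0$ and $\|\nabla\mathcal L\|_F^2\le2$. The increase is at most $2M^c\log N+2M^{2c}$.

For squared error, $\mathcal L(0)=1/2$ and $\|\nabla\mathcal L\|_F^2\le2\mathcal L$. With $a\le1$, the increase is at most $1$. In both cases, averaging iterates preserves the resulting norm bound.

For ridge regression with penalty $\varrho\ge M^{-c}$, comparing the minimizer with $W=0$ gives $\varrho\|W\|_F^2\le T$.

**(b)** Apply Theorem 3.1 at accuracy $\varepsilon-1/M$. It gives a normalized feature map and a norm bound $\Lambda$ with $\Lambda^2=N^{(\kappa(\alpha)+o(1))(\log M)/\varepsilon}$.

We use the following standard guarantee [16, Theorem 14.8]. Suppose a convex objective has unbiased stochastic gradients of norm at most $b$. Run $T$ steps from zero with step size $\Lambda/(b\sqrt T)$. Then the expected objective at the averaged iterate is at most its minimum over the ball of radius $\Lambda$, plus $\Lambda b/\sqrt T$.

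Here $b=\sqrt2$. Taking $T=\lceil2\Lambda^2M^2\rceil$ makes both the additional error and the step size at most $1/M$. The expected risk is therefore at most $\varepsilon$. $\square$
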